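\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bt}{\bm{\theta}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ts}{T_n^{\mathrm{SAFE}}}
\newcommand{\cs}{c_\alpha^{\mathrm{SAFE}}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the safe testing theorem\\ in order restricted inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

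\begin{document}
\maketitle

\begin{abstract}
A test against an ordered alternative can reject its null hypothesis even though the
assumed order is false. Davidov (2026) guards against such Type III errors with a
pre--test of the order. His main theorem says that the combined test keeps its level, is
asymptotically free of Type III errors, and loses no asymptotic power in the interior of
the alternative. This note proves the full theorem in a few lines, from one eigenvalue
bound and the consistency of the estimator. The argument uses no projection theory, polar
cones or Minkowski sums. It gives an explicit remainder in the power comparison, and it
applies when the cone is replaced by any closed set.

\medskip
\noindent\underline{Key-Words}: Constrained Inference, Distance Test, Pre--test, Safe
Tests, Type III Errors.
\end{abstract}

\section{Introduction}\label{Sec.Intro}

Two testing problems are central to order restricted inference; see Barlow et al.\ (1972),
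Robertson et al.\ (1988) and Silvapulle and Sen (2005). Let $\mC\subseteq\RR^m$ be a closed
convex cone containing a linear subspace $\mL$. In the terminology of the last of these
books, the Type A Problem is
\begin{equation}\label{Eq.A}
H_0:\bt\in\mL \quad\text{versus}\quad H_1:\bt\in\mC\setminus\mL,
\end{equation}
and the Type B Problem is
\begin{equation}\label{Eq.B}
H_0':\bt\in\mC \quad\text{versus}\quad H_1':\bt\notin\mC.
\end{equation}
When $\bt\notin\mC$, both hypotheses in \eqref{Eq.A} are false, and a rejection of $H_0$ in
favor of $H_1$ is a Type III error. The behavior of the likelihood ratio test at data far
from $\mC$ has long been debated (Silvapulle 1997, Perlman and Wu 1999, Agresti and Coull
2002). One remedy is to endorse $H_1$ only if the statistic for \eqref{Eq.A} is large and
the statistic for \eqref{Eq.B} is small. Rules of this form were studied by Dardanoni and
Forcina (1999) and by Colombi and Forcina (2014). Davidov (2026) formalized the protection
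they offer under the name \emph{safety}, and his Theorem 3.2 establishes the level, safety
and power of such a rule.

The only proof of that theorem known to us is the original one. Its safety step identifies
a set of Type III errors by means of polar cones, and writes the acceptance region of the
pre--test as the Minkowski sum of $\mC$ and a random ellipsoid. It then exchanges that
ellipsoid for a nonrandom one and splits the resulting event over a small ball around
$\bt$. Its power step passes through a strict comparison of levels and an asymptotic
equivalence of two statistics. We replace these steps by two observations: the pre--test is
passed whenever the estimator lies in $\mC$, and it is passed only if the estimator lies
within a vanishing Euclidean distance of $\mC$.

The ingredients are familiar. The one--line proof of the level bound is Davidov's, as is
the idea of comparing the two critical values. Lemma \ref{Lem} is a version of the usual
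consistency argument for tests based on an estimated distance (cf.\ Salomond 2013). That a
preliminary decision which is correct with probability tending to one can be ignored in
pointwise asymptotics is well known from model selection (P\"otscher 1991). Our
contribution is the shorter route, which invokes no result from these works.

Section \ref{Sec.DT} defines the distance tests and states the one lemma we need. The
theorem is in Section \ref{Sec.Safe}, an example showing its limits is in Section
\ref{Sec.Example}, and Section \ref{Sec.Summary} contains a short discussion. The proofs
are in Appendix A.

\section{The distance test}\label{Sec.DT}

As in Davidov (2026), the data supply an estimator $\bS_n$ and a positive definite matrix
$\bSig_n$ such that, under $\PP_{\bt}$,
\begin{equation}\label{Eq.Model}
\sqrt n(\bS_n-\bt)\Rightarrow\mathcal N_m(\bzero,\bSig)
\qquad\text{and}\qquad \bSig_n\xrightarrow{p}\bSig,
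\end{equation}
with $\bSig$ positive definite. In particular $\bS_n\xrightarrow{p}\bt$. For a nonempty
closed set $\mK\subseteq\RR^m$ put
\[
Q_n(\mK)=n\min_{\bx\in\mK}\,(\bS_n-\bx)^T\bSig_n^{-1}(\bS_n-\bx).
\]
The distance tests for \eqref{Eq.A} and \eqref{Eq.B} reject for large values of the
nonnegative statistics
\[
T_n=Q_n(\mL)-Q_n(\mC)\qquad\text{and}\qquad T_n'=Q_n(\mC),
\]
respectively.

\begin{lemma}\label{Lem}
If $\bt\notin\mK$ and $c_n/n\xrightarrow{p}0$, then $\PP_{\bt}(Q_n(\mK)<c_n)\to0$.
\end{lemma}

\section{Safe tests for Type A Problems}\label{Sec.Safe}

\begin{definition}
A test of \eqref{Eq.A} is \emph{safe} if, whatever its level, its rejection probability
tends to zero at every fixed $\bt\notin\mC$.
\end{definition}

\subsection{Formulation}

Fix $\alpha,\gamma\in(0,1)$. The critical values $c_\alpha$ and $c_\gamma'$ of the two
distance tests satisfy
\[
\sup_{\bt\in\mL}\PP_{\bt}(T_n\ge c_\alpha)\le\alpha
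\qquad\text{and}\qquad \PP_{\bzero}(T_n'\ge c_\gamma')=\gamma .
\]
Both are positive, since the statistics are nonnegative and $\alpha,\gamma<1$. They may
depend on $n$, but $c_\gamma'$ stays bounded, since $\gamma>0$ and
$T_n'\le Q_n(\{\bzero\})\Rightarrow\chi^2_m$ under $\PP_{\bzero}$.

Davidov's test rejects $H_0$ when $T_n'<c_\gamma'$ and $T_n\ge c_\alpha$. Equivalently, it
rejects when $\Ts\ge c_\alpha$, where
\[
\Ts=T_n\,\mathbb I_{\{T_n'<c_\gamma'\}}.
\]
The statistic $\Ts$ also has its own $\alpha$--level critical value,
\begin{equation}\label{Eq.cs}
\cs=\inf\Big\{c>0:\ \sup_{\bt\in\mL}\PP_{\bt}(\Ts\ge c)\le\alpha\Big\}.
\end{equation}
If exactly one $c$ makes the supremum equal to $\alpha$, then $\cs$ is that value. Other
conventions are covered by Remarks \ref{Rem.Power} and \ref{Rem.Plug}.

\subsection{The main theorem}

\begin{theorem}[Davidov 2026, Theorem 3.2]\label{Thm}
For all $\alpha,\gamma\in(0,1)$ the following hold.
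\begin{enumerate}
\item[(i)] \emph{Level.}
$\alpha^{\mathrm{SAFE}}:=\sup_{\bt\in\mL}\PP_{\bt}(\Ts\ge c_\alpha)\le\alpha$.
\item[(ii)] \emph{Safety.} For every $\bt\notin\mC$ we have
$\sup_{c>0}\PP_{\bt}(\Ts\ge c)\to0$. Hence the test is safe.
\item[(iii)] \emph{Power.} For every $\bt$ and $n$,
\begin{equation}\label{Eq.Power}
\PP_{\bt}(T_n\ge c_\alpha)\le\PP_{\bt}(\Ts\ge\cs)+\PP_{\bt}(\bS_n\notin\mC).
\end{equation}
The last term is $o(1)$ for all $\bt\in\mathrm{int}(\mC)$, and so for all
$\bt\in\mathrm{int}(\mC\setminus\mL)$.
\end{enumerate}
\end{theorem}

The original statement has an unspecified $o(1)$ in \eqref{Eq.Power}. Its safety claim
concerns all $\bt\notin\mC$, although the original argument is written out only for $\bt$
outside both $\mC$ and its polar cone. Here no such distinction arises. We also do not need
the strict inequality $\alpha^{\mathrm{SAFE}}<\alpha$ used there, which can fail: if
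$\mL=\{0\}$ and $\mC=[0,\infty)$, then $\Ts=T_n$.

\begin{remark}\label{Rem.Power}
The power comparison does not depend on the convention \eqref{Eq.cs}. If $\bS_n\in\mC$ then
$\Ts=Q_n(\mL)$. So for $\bt\in\mathrm{int}(\mC\setminus\mL)$ and any threshold
$c_n=o_p(n)$, Lemma \ref{Lem} with $\mK=\mL$ gives
\[
\PP_{\bt}(\Ts<c_n)\le\PP_{\bt}(\bS_n\notin\mC)+\PP_{\bt}(Q_n(\mL)<c_n)\to0 .
\]
Thus the power of the safe test tends to one. This covers any solution of
$\PP_{\bzero}(\Ts\ge c_n)=\alpha$, which stays bounded because $\Ts\le Q_n(\{\bzero\})$.
\end{remark}

\begin{remark}\label{Rem.Plug}
In practice the three critical values are computed from the Gaussian limit, often with
$\bSig_n$ in place of $\bSig$, and are then random. The proof is unaffected. The value
$c_\gamma'$ is positive and at most the upper $\gamma$--quantile of $\chi^2_m$, and
$\cs\le c_\alpha$ because both are computed under the same law. Part (i) then says that the
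safe test inherits whatever level, exact or asymptotic, the test based on $T_n$ has.
\end{remark}

\section{An illustrative example}\label{Sec.Example}

Let $\mL=\{\bzero\}$, $\mC=\RR^2_+$ and $\bSig_n=\bm I$, and let $\bS_n$ be the mean of $n$
independent $\mathcal N_2(\bt_n,\bm I)$ vectors. Take $\bt_n=(t,-h/\sqrt n)^T$ with $t>0$
and $h\ge0$. Then $T_n\xrightarrow{p}\infty$. With probability tending to one the first
coordinate of $\bS_n$ is positive, and then $T_n'=\max(h-Z,0)^2$, where $Z$ is standard
normal with distribution function $\Phi$. Hence, for each fixed $c>0$,
\begin{equation}\label{Eq.Boundary}
\PP_{\bt_n}(T_n\ge c)\to1\qquad\text{while}\qquad
\PP_{\bt_n}(\Ts\ge c)\to\Phi\big(\sqrt{c_\gamma'}-h\big).
\end{equation}
The case $h=0$ shows that the $o(1)$ in Theorem \ref{Thm}(iii) does not extend to the
boundary of $\mC$. For $\gamma=0.1$ and $0.05$ we have $c_\gamma'\approx2.95$ and $4.23$,
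so the limiting powers are $0.957$ and $0.980$. These match the simulated values at the
boundary point $\bt_3$ with $n=50$ in Table 3 of Davidov (2026). The case $h>0$ shows that
safety is not uniform over $\bt\notin\mC$, as is typical of inference after a preliminary
test (Leeb and P\"otscher 2005).

\section{Summary and discussion}\label{Sec.Summary}

The safe testing theorem follows from two facts about the pre--test: it is eventually
passed in the interior of $\mC$, and it is eventually failed outside $\mC$. Asymptotic
normality enters only to show that critical values are bounded. Beyond that, the proof uses
only that $\bS_n$ is consistent, $\tr(\bSig_n)=O_p(1)$, $T_n\ge0$, and $\mC$ is closed.

Davidov (2026, Section 5) suggests extending safe tests to general hypotheses
$\bt\in\Theta_0$ versus $\bt\in\Theta_1$. Suppose that $\Theta_0\cup\Theta_1$ is closed in
$\RR^m$. Then Theorem \ref{Thm} and its proof hold as written with $\Theta_0$ in place of
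$\mL$ and $\Theta_0\cup\Theta_1$ in place of $\mC$. Here $T_n$ may be any nonnegative
statistic with an $\alpha$--level critical value $c_\alpha$, and $c_\gamma'$ may be any
positive threshold of order $o(n)$.

\section*{Appendix A: Proofs}

\noindent\textbf{Proof of Lemma \ref{Lem}:}

\begin{proof}
Let $d(\bx)$ be the Euclidean distance from $\bx$ to $\mK$. Every eigenvalue of $\bSig_n$
lies in $(0,\tr(\bSig_n)]$, so $\bu^T\bu\le\tr(\bSig_n)\,\bu^T\bSig_n^{-1}\bu$ for all
$\bu$. Taking $\bu=\bS_n-\bx$ and minimizing over $\bx\in\mK$ gives
$d(\bS_n)^2\le\tr(\bSig_n)Q_n(\mK)/n$. Therefore $Q_n(\mK)<c_n$ implies
\[
d(\bS_n)^2<\tr(\bSig_n)\,c_n/n .
\]
In probability, the right side tends to $0$ and the left side tends to $d(\bt)^2$, which is
positive because $\mK$ is closed. So the probability of this event tends to $0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{Thm}:}

\begin{proof}
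(i) Since $\Ts\le T_n$, the event $\{\Ts\ge c_\alpha\}$ is contained in
$\{T_n\ge c_\alpha\}$, whose probability is at most $\alpha$ on $\mL$.

(ii) For any $c>0$, the event $\{\Ts\ge c\}$ is contained in $\{Q_n(\mC)<c_\gamma'\}$. For
$\bt\notin\mC$ the probability of the latter tends to $0$ by Lemma \ref{Lem}.

(iii) By (i) and \eqref{Eq.cs}, $\cs\le c_\alpha$. If $\bS_n\in\mC$, then
$T_n'=0<c_\gamma'$ and so $\Ts=T_n$. Hence
\[
\{T_n\ge c_\alpha\}\subseteq\{\Ts\ge\cs\}\cup\{\bS_n\notin\mC\},
\]
which gives \eqref{Eq.Power}. If $\bt\in\mathrm{int}(\mC)$, then
$\PP_{\bt}(\bS_n\notin\mC)\to0$ because $\bS_n\xrightarrow{p}\bt$.
\end{proof}

\end{document}
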